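# Exact evaluation of the bivariate two-sample Kolmogorov–Smirnov statistic in $O(N\sqrt{\log N})$ time on a word RAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic word RAM algorithm that evaluates the bivariate two-sample Kolmogorov–Smirnov statistic exactly in $O(N\sqrt{\log N})$ time and $O(N)$ memory. Here $N$ is the total number of points, and coordinates are given as ranks or as machine numbers. The two sample sizes are arbitrary and ties are allowed. The algorithm uses Diophantine approximation to replace partial sums by short labels, many of which are then processed at once. For equal sample sizes, or sizes in a fixed ratio, every further relabelling of the pooled sample can be evaluated in $O(N)$ time.

## 1 Introduction

### 1.1 Background

The two-sample Kolmogorov–Smirnov statistic was extended to several dimensions in [1] and [2], and in [1] it is calibrated by permuting the sample labels. Direct evaluation in the plane takes quadratic time [3]. Zawistowski [4] obtained $O(N\log N)$ time by a sweep with a tree of sums and prefix extrema. Similar trees were used earlier for rectangle discrepancy [5]. Approximation algorithms, also in higher dimensions, are given in [6].

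The closest earlier work below $N\log N$ is that of Chan and Pătraşcu [7]. They count inversions in $O(N\sqrt{\log N})$ time on a word RAM. With the same technique they speed up the computation of the maximum depth of unweighted rectangles, to which the case of equal sample sizes reduces. For sizes $n\ne m$ the points carry different weights, and replacing weights by copies gives $2nm/\gcd(n,m)$ points, which can be quadratic. We know of no earlier $o(N\log N)$ bound for general $n$ and $m$.

We prove three results on the word RAM.

- The statistic can be evaluated in $O(N\sqrt{\log N})$ worst-case time for **all** $n$ and $m$. The same bound holds for the weighted problem of [4] when the weights are small integer combinations of a fixed number of $O(\log N)$-bit integers (Theorem 2.4).
- If the ratio $n:m$ is fixed, then after $O(N\sqrt{\log N})$ preprocessing of the pooled points, each labelling costs only $O(N)$ time (Theorem 2.5).
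- A faster algorithm for the weighted problem of Theorem 2.4 would improve the $O(N\sqrt{\log N})$ bound for a central problem of the hardness hierarchy of [8] (Proposition 2.6).

Several tools are borrowed. Cutting a tree into layers of height $\sqrt{\log N}$ and handling each layer in packed words comes from [7]. Table lookup goes back to [9]. Our labels adapt the iterated Diophantine approximation of Frank and Tardos [10], and shortening of large gaps is familiar from partial sums structures [11]. Tabulation of difference-coded sequences comes from [12], and related tables are used for rectangles of logarithmic depth in [13]. The main new step is Lemma 2.2, which lets the packed computation make exact comparisons although the weights are long.

### 1.2 Bivariate Kolmogorov statistics

For triples $(x_t,y_t,v_t)$, $t=1,\dots,N$, put

$$F(x,y)=\sum_{t:\ x_t\le x,\ y_t\le y}v_t,\qquad D=\sup_{x,y}|F(x,y)|. \tag{1}$$

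Strict inequalities, as in [4], give the same $D$. Given samples of sizes $n$ and $m$, let $N=n+m$. Give weight $m$ to each point of the first sample and weight $-n$ to each point of the second. The Kolmogorov–Smirnov statistic is then $D/(nm)$.

Logarithms are binary. Our machine has words of at least $\log N$ bits, with unit-cost arithmetic (including integer division), shifts and Boolean operations. Memory is counted in words. We repeatedly use that radix sort orders $O(N)$ keys of $O(\log N)$ bits in $O(N)$ time. We assume that $N$ exceeds a suitable constant.

The input is **ranked** if all coordinates lie in $\{0,\dots,N-1\}$. Replacing coordinates by ranks, with equal ranks for ties, does not change $D$. Integer or floating-point coordinates that fit in a word can be ranked deterministically in $O(N\log\log N)$ time and linear memory [14]. Some assumption of this kind is necessary. For $n=m$, testing $D=0$ includes testing equality of two sets, which needs $\Omega(N\log N)$ steps in the comparison and algebraic tree models [15].

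From now on the input is ranked and ordered so that $y_1\le\dots\le y_N$. We call $t$ the time. The maximum of the expanding sum at time $t$ is

$$M(t)=\max_{0\le x<N}\ \sum_{s\le t,\ x_s\le x}v_s. \tag{2}$$

**Lemma 1.1.** *Let $E=\{N\}\cup\{t<N: y_t<y_{t+1}\}$. Then $\sup F=\max\bigl(0,\max_{t\in E}M(t)\bigr)$.*

*Proof.* If $x<0$ or $y<y_1$, then $F(x,y)=0$. As $y$ ranges over $[y_1,\infty)$, the set $\{s:y_s\le y\}$ ranges over exactly the sets $\{1,\dots,t\}$ with $t\in E$. For such a set the maximum over $x\ge0$ is (2). □

To find $D$ it therefore suffices to compute $M(1),\dots,M(N)$ twice, for the weights $v_t$ and for the weights $-v_t$.

## 2 Evaluating extrema of expanding sums with packed lists

### 2.1 Trees and packed lists

For an interval $u$ of integers define

$$S_u(t)=\sum_{s\le t,\ x_s\in u}v_s,\qquad M_u(t)=\max_{x\in u}\sum_{s\le t,\ x_s\in u,\ x_s\le x}v_s .$$

The **events** of $u$ are the times $t$ with $x_t\in u$. Both functions vanish at $t=0$ and change only at events of $u$. If $u$ is a single integer, then $M_u=S_u$. If $u=[0,U)$ with $U\ge N$, then $M_u=M$. If $u$ is split into consecutive intervals $u_0,u_1,\dots$, then distinguishing which of them contains $x$ gives

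$$M_u(t)=\max_j\Bigl(M_{u_j}(t)+\sum_{i<j}S_{u_i}(t)\Bigr). \tag{3}$$

This is the recurrence behind the tree of [4]. We will use it with $K$ children per node, where

$$h=\lceil\sqrt{\log N}\,\rceil,\qquad K=2^h .$$

A **packed list** is a sequence of records of equal bit length, stored contiguously, together with its length. Any $O(\log N)$ consecutive bits can be read or appended in constant time.

Fix a constant $C$. A **scanner** is a deterministic machine with at most three input lists and three output lists, whose state and records have at most $Ch$ bits each. In one step it sees its state and the first unread record of each input, or the fact that the input is exhausted. It then changes its state, advances some inputs by one record, and appends at most one record to each output. It may also halt. We require a step to be computable in $(\log N)^{O(1)}$ time.

**Lemma 2.1.** *For a given scanner, after $o(N)$ preprocessing, any run of $T$ steps on packed lists can be carried out in $O(1+T/h)$ time.*

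*Proof.* Let $g=\lfloor \log N/(8Ch)\rfloor=\Theta(h)$. The next $g$ steps are determined by the state, the next $g$ records of each input (padded with zeros), and the numbers of unread records capped at $g$. The state and the records take at most $(3g+1)Ch\le\frac12\log N$ bits, so there are at most $(g+1)^3\sqrt N$ cases.

For each case we tabulate the new state, the numbers of records consumed, the outputs with their lengths, and whether the scanner has halted. An entry has $O(\log N)$ bits, and the table is built in $\sqrt N(\log N)^{O(1)}$ time. Each lookup then performs $g$ steps in constant time. □

### 2.2 Short labels for long sums

The numbers in (3) are too long for a scanner, and simple rounding loses the exact answer. For coprime $n$ and $m$ of order $N$, one point changes a sum by an amount of order $N$, while two competing sums may differ by $1$. Instead we preserve only those comparisons that can arise during $K$ consecutive events.

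Fix an integer $k\ge1$. Implied constants may depend on $k$. The **leading sign** of a finite sequence is the sign of its first nonzero term, or $0$ if there is none.

**Lemma 2.2.** *Let $\theta\in\mathbb Z^k$ have entries of $O(\log N)$ bits. In $2^{O(h)}$ time one can find vectors $p_1,\dots,p_d\in\mathbb Z^k$, with $d\le k+1$ and entries of $O(h)$ bits, that have the following property.*

*Given $O(N/K)$ lists, each of at most $2K$ integers of $O(\log N)$ bits, one can assign in $O(N)$ total time a label $J(c)=(J_1(c),\dots,J_d(c))$ of $O(h)$ bits to every member $c$ of every list. For members $c,c'$ of the same list and any $z\in\mathbb Z^k$ with $\|z\|_1\le K^2$, the sign of $c-c'+z\cdot\theta$ equals the leading sign of*

$$\bigl(J_r(c)-J_r(c')+z\cdot p_r\bigr)_{r=1}^{d}. \tag{4}$$

*Proof.* We use induction on the number of nonzero entries of $\theta$, and show that $d$ exceeds this number by at most one. If $\theta=0$, take $d=1$ and $p_1=0$, and let $J_1(c)$ be the rank of $c$ among the distinct values in its list.

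*The vector.* Let $\Lambda=\|\theta\|_\infty>0$ and $Q=4K^3$. Dirichlet's theorem states that for any $\xi\in\mathbb R^k$ there are an integer $1\le q\le Q^k$ and a vector $p\in\mathbb Z^k$ with $\|q\xi-p\|_\infty\le1/Q$. Apply it to $\xi=\theta/\Lambda$, finding $q$ by trying all $Q^k=2^{O(h)}$ values. Put $\theta^*=q\theta-\Lambda p$. Then

$$\|p\|_\infty\le q,\qquad \|\theta^*\|_\infty\le\Lambda/Q .$$

Whenever $\theta_i\in\{0,\Lambda,-\Lambda\}$, the number $q\xi_i$ is an integer, so $\theta_i^*=0$. Hence $\theta^*$ has fewer nonzero entries than $\theta$.

*The lists.* Fix a list and place the residues $qc \bmod \Lambda$ of its members on a circle of length $\Lambda$. There are at most $2K$ distinct residues, so some gap between cyclically consecutive ones has length at least $\Lambda/(2K)$. (A single residue leaves one gap of length $\Lambda$.) Let $\rho$ be the residue that follows this gap. Division with remainder gives

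$$qc-\rho=\Lambda I(c)+c^*,\qquad 0\le c^*\le\Lambda-\frac{\Lambda}{2K}.$$

For two members $c,c'$ we obtain

$$q\,(c-c'+z\cdot\theta)=\Lambda\bigl[I(c)-I(c')+z\cdot p\bigr]+\bigl[c^*-c'^*+z\cdot\theta^*\bigr]. \tag{5}$$

The first bracket is an integer. The second has absolute value at most

$$\Lambda-\frac{\Lambda}{2K}+K^2\,\frac{\Lambda}{4K^3}<\Lambda .$$

So the sign of (5) is the sign of the first bracket if that is nonzero, and the sign of the second bracket otherwise.

*The first bracket.* Sort the distinct values $I(c)$ of the list. Move the smallest to $0$, and replace every gap $\gamma$ between consecutive values by $\min(\gamma,qK^2+1)$. Call the resulting values $J_1(c)$. They lie between $0$ and $2K(qK^2+1)=2^{O(h)}$.

If no gap between $I(c)$ and $I(c')$ was shortened, then $J_1(c)-J_1(c')=I(c)-I(c')$. Otherwise these two differences have the same sign, and both exceed $qK^2\ge|z\cdot p|$ in absolute value. In either case, with $p_1=p$, the first term of (4) has the same sign as the first bracket.

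*The second bracket.* Apply the induction hypothesis to $\theta^*$ and the lists of numbers $c^*$. This supplies the remaining vectors and label components.

The vectors depend only on $\theta$ and $K$. There are at most $k+1$ rounds, and all numbers have $O(\log N)$ bits. Each round needs a constant number of sorts and linear scans. We sort all lists together by radix sort, with the list number as the leading key, so a round takes $O(N)$ time. □

Since the vectors $p_r$ do not depend on the list, one lookup table will serve all lists.

### 2.3 Keeping track of expanding sum maxima

In this subsection and the next, the weights are given in the form

$$v_t=z_t\cdot\theta,\qquad z_t\in\mathbb Z^k,\quad \|z_t\|_1\le K, \tag{6}$$

where $k$ is fixed and $\theta\in\mathbb Z^k$ has entries of $O(\log N)$ bits. All sums of weights then have $O(\log N)$ bits.

The nodes of **level** $\ell$ are the intervals $[iK^\ell,(i+1)K^\ell)$ for integers $i\ge0$. We describe a level by two arrays of length $N$. If $u$ is the node of level $\ell$ that contains $x_t$, then

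$$S^\ell[t]=S_u(t),\qquad M^\ell[t]=M_u(t).$$

**Lemma 2.3.** *For $\ell\ge1$, the arrays $S^\ell,M^\ell$ can be computed from $S^{\ell-1},M^{\ell-1}$ in $O(N)$ time and memory.*

*Proof.* Radix sort lists the events of each node of level $\ell$ in increasing order, and running sums give $S^\ell$. Cut each list into **blocks** of $K$ events, the last possibly shorter. At most $\lceil N/K\rceil$ nodes have events, so there are $O(N/K)$ blocks.

*Step 1: offsets.* Consider a node $u$ with children $u_0,\dots,u_{K-1}$, and one of its blocks $t_1<\dots<t_L$. Put $t_0=t_1-1$, and let $j_s$ be the index of the child that contains $x_{t_s}$. With $P_j=\sum_{i<j}S_{u_i}(t_0)$, define at most $2K$ **offsets**:

$$c_j=P_j+M_{u_j}(t_0)\quad(0\le j<K),\qquad c_{K-1+s}=P_{j_s}+M^{\ell-1}[t_s]\quad(1\le s\le L).$$

To compute them, scan the events of $u$ while keeping the current pairs $(S_{u_j},M_{u_j})$ in an array, initially zero. An event $t$ overwrites one pair by $(S^{\ell-1}[t],M^{\ell-1}[t])$. The sums $P_j$ are recomputed at the start of each block. This costs $O(K)$ per block.

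For $0\le s\le L$, let $e(j,s)=K-1+r$, where $r$ is the largest index in $\{1,\dots,s\}$ with $j_r=j$. If there is no such index, let $e(j,s)=j$. Then $c_{e(j,s)}=P_j+M_{u_j}(t_s)$, and (3) becomes

$$M_u(t_s)=\max_{0\le j<K}\Bigl(c_{e(j,s)}+\theta\cdot\sum_{r\le s,\ j_r<j}z_{t_r}\Bigr). \tag{7}$$

Apply Lemma 2.2, with the offsets of each block as one list. This takes $O(N)$ time in total. It remains to evaluate (7), for all $s$, in $O(K)$ time per block.

*Step 2: summaries.* Take the complete binary tree of height $h$ on $\{0,\dots,K-1\}$, and identify its vertices with intervals $A$. For a vertex $A$ and $0\le s\le L$, put

$$T=\sum_{r\le s,\ j_r\in A}z_{t_r},\qquad Z_j=\sum_{r\le s,\ j_r\in A,\ j_r<j}z_{t_r}\quad(j\in A).$$

Let $j$ be the smallest element of $A$ that maximizes $c_{e(j,s)}+\theta\cdot Z_j$. The **summary** of $A$ at $s$ is

$$\bigl(T,\ Z_j,\ e(j,s),\ J(c_{e(j,s)})\bigr).$$

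It has $O(h)$ bits, and it changes only at those $s$ for which $j_s\in A$.

Suppose the left and right halves of $A$ have summaries $(T',Z',e',J')$ and $(T'',Z'',e'',J'')$ at $s$. In passing from the halves to $A$, the left candidates keep their values and all right candidates gain $\theta\cdot T'$. So the summary of $A$ is $(T'+T'',Z',e',J')$ if

$$c_{e'}-c_{e''}+\theta\cdot(Z'-T'-Z'')\ge0, \tag{8}$$

and it is $(T'+T'',\,T'+Z'',\,e'',J'')$ otherwise.

The vector $(T'-Z')+Z''$ is a sum of $z_{t_r}$ over a subset of the block, so its $\ell_1$ norm is at most $K^2$. By Lemma 2.2, condition (8) is decided by this vector and the labels $J',J''$. Thus the summary of $A$ is a function of the two summaries of its halves. This function is computable in constant time and is the same for all vertices and all blocks.

*Step 3: two passes.* Let $L_A$ be the number of indices $s$ with $j_s\in A$.

The downward pass builds, for every $A$, the packed list of those $j_s$ that lie in $A$, in order of $s$. The root list is packed directly. A scanner whose state holds the depth of $A$ splits the list of $A$ between its halves by testing one bit of each record.

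The upward pass builds, for every $A$, the packed list of its summaries at $s=0$ and at each $s$ with $j_s\in A$. For leaves $Z_j=0$, and one ordinary scan of the block writes all leaf lists in $O(K)$ time. For an internal vertex we use a second scanner. Its inputs are the downward list of $A$ and the summary lists of the two halves. Its state holds the depth of $A$ and the current summary of each half. It first reads the two initial summaries and outputs their combination. Then, for each record $j_s$, it reads the next summary of the half that contains $j_s$ and outputs the new combination.

The tables for both scanners are built once, in $o(N)$ time. By Lemma 2.1, a vertex $A$ costs $O(1+L_A/h)$. There are $2K-1$ vertices, and $\sum_A L_A=(h+1)L\le(h+1)K$. Hence both passes take $O(K)$ time.

Finally, if the root summary at $s$ is $(T,Z,e,J)$, then (7) gives $M^\ell[t_s]=c_e+\theta\cdot Z$. We evaluate this in constant time from the stored exact offset $c_e$. The whole computation takes $O(N)$ time and memory. □

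### 2.4 Algorithm for 2D Kolmogorov statistics

Let $H=\lceil(\log N)/h\rceil$. Algorithm 1 climbs from level $0$ to level $H$, once for each sign of the weights.

```
Data:   ranked triples (x_t, y_t, v_t), ordered by y_t, with weights (6)
Result: D
D ← 0
repeat twice
    find the vectors p_r of Lemma 2.2 and tabulate the two scanners
    S^0, M^0 ← running sums of v_t among points with equal x_t
    for ℓ = 1, ..., H do
        compute S^ℓ, M^ℓ by Lemma 2.3 and discard level ℓ−1
    end
    for t in E do D ← max(D, M^H[t])
    negate θ, and with it all the weights v_t
end
```

**Algorithm 1:** Evaluation of (1).

**Theorem 2.4.** *For ranked input with weights of the form (6), Algorithm 1 computes all of $M(1),\dots,M(N)$, and $D$, exactly. It is deterministic and uses $O(N\sqrt{\log N})$ time and $O(N)$ memory.*

*In particular, the bivariate Kolmogorov–Smirnov statistic of two samples of arbitrary sizes $n+m=N$ can be evaluated exactly within these bounds, if the coordinates are ranks, or integers or floating-point numbers that fit in a word.*

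*Proof.* Nodes of level $0$ are single integers. So $M^0=S^0$, and radix sort with running sums gives these arrays in $O(N)$ time. By Lemma 2.3 and induction, all later levels are correct. Since $K^H\ge N$, we have $M^H[t]=M(t)$. Lemma 1.1, applied to both signs, shows that the result is $\max(\sup F,\sup(-F))=D$.

There are $H=O(\sqrt{\log N})$ levels, and each costs $O(N)$ time. Only two levels are stored at once.

For two samples take $k=2$ and $\theta=(m,-n)$, with $z_t=(1,0)$ on the first sample and $z_t=(0,1)$ on the second. Ranking, if needed, adds $O(N\log\log N)$ time. □

Form (6) also covers any $O(\log N)$-bit integer weights with a bounded number of distinct values, as in stratified samples. Running the algorithm on the four reflections of the data gives the four-quadrant statistic of [2].

### 2.5 Repeated evaluation in linear time

A permutation test evaluates the statistic many times on the same points. For small weights, all the superlinear work can be done before the weights are known.

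**Theorem 2.5.** *Any $N$ ranked points can be preprocessed in $O(N\sqrt{\log N})$ time so that the following holds. For any integer weights with $|v_t|<2^b$, where $b$ is a positive integer and $b=O(\log N)$, the value $D$ can be computed in $O(bN)$ time. Both stages are deterministic and use $O(N)$ memory.*

*Proof.* Use the complete binary tree on $[0,U)$, where $U$ is the least power of two with $U\ge N$. For each internal node $u$ store a bit string $\beta_u$, which tells for each event of $u$, in order, which half it belongs to. This is the wavelet tree of $x_1,\dots,x_N$. It occupies $O(N)$ words and can be built in $O(N\sqrt{\log N})$ time [16, 17].

For completeness, here is the construction. At every depth divisible by $h$, list the events of each node by radix sort, and pack the next $h$ bits of their coordinates (fewer at the bottom). Then run the splitting scanner through the next $h$ depths, letting it also output the tested bit. By Lemma 2.1, each group of $h$ depths costs $O(N)$ time and working memory.

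Now let the weights be given. If $b>(\log N)/20$, evaluate (3) directly at every event of every node, in $O(N\log N)=O(bN)$ time. Otherwise put $g=\lfloor\log N/(20b)\rfloor\ge1$.

For an event $t$ of $u$ let $\delta_u(t)=M_u(t)-M_u(t-1)$. At time $t$, each sum in the definition of $M_u$ changes by $0$ or by $v_t$. Hence $\delta_u(t)$ lies between $0$ and $v_t$, and the pair $(v_t,\delta_u(t))$ fits in $4b$ bits. We compute the packed list of these pairs for every node, from the leaves upward. At a leaf $\delta_u(t)=v_t$, so all leaf lists take $O(N)$ time.

Let $u$ have left half $u'$ and right half $u''$, and put

$$G=S_{u'}+M_{u''}-M_{u'},\qquad G^+=\max(G,0).$$

Then $G(0)=0$, and (3) gives $M_u=M_{u'}+G^+$. Writing $\Delta$ for the change at an event $t$ of $u$, we have

$$\begin{aligned}
x_t\in u':&\qquad \Delta G=v_t-\delta_{u'}(t), &\delta_u(t)&=\delta_{u'}(t)+\Delta G^+,\\
x_t\in u'':&\qquad \Delta G=\delta_{u''}(t), &\delta_u(t)&=\Delta G^+.
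\end{aligned} \tag{9}$$

In both cases $|\Delta G|<2^b$.

Process the events of $u$ in runs of $g$, the last possibly shorter, and keep the exact value of $G$ between runs. During a run, $G$ stays at distance less than $\Gamma=g2^b$ from its starting value. Replacing the starting value by the nearest point of $[-\Gamma,\Gamma]$ changes none of the quantities in (9). Indeed, if the starting value exceeds $\Gamma$, then both trajectories stay positive and $\Delta G^+=\Delta G$. If it is below $-\Gamma$, then both stay negative and $\Delta G^+=0$.

The effect of a run is therefore determined by the replaced starting value, the length of the run, the next $g$ bits of $\beta_u$, and the next $g$ pairs of each half (all padded with zeros). The number of cases is at most

$$(2\Gamma+1)\,g\,2^{g+8gb}\le3g^2\,2^{10gb}\le3g^2\sqrt N .$$

In $o(N)$ time we tabulate, for each case, the output pairs, the numbers of pairs consumed, and the total change of $G$.

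A node with $N_u$ events now costs $O(1+N_u/g)$. The sum over all nodes is $O(N+N\log N/g)=O(bN)$. Only two depths are stored at once, so the memory is $O(N)$. Running sums of the increments at the root give all $M(t)$. Repeating with negated weights and applying Lemma 1.1 gives $D$. □

Suppose $n/m=n'/m'$ in lowest terms. With weights $m'$ and $-n'$ the statistic is $D/(nm')$, so one labelling costs $O(N\log(n'+m'))$ time. For equal sample sizes, or any fixed ratio, $R$ arbitrary labellings are thus evaluated exactly in

$$O\bigl(N\sqrt{\log N}+RN\bigr)$$

time, compared with $O(RN\log N)$ by repeated sweeps.

### 2.6 An obstacle to further improvement

Kempa and Kociumaka [8] study the following **String Nesting** problem of size $\nu$. Let $\mu=2\lfloor\log\nu\rfloor$. We are given, in packed form, $\nu$ pairs $(X,Y)$ of binary strings with $|X|=|Y|=\mu$, and $\nu$ pairs $(V,W)$ with $|V|+|W|=\mu$. The question is whether there are a pair $(X,Y)$ and a pair $(V,W)$ such that $V$ is a suffix of $X$ and $W$ is a prefix of $Y$.

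They prove this problem equivalent to binary Dictionary Matching on inputs of $\Theta(\nu)$ words, for which they report $O(\nu\sqrt{\log\nu})$ as the best known bound. The geometric reading used below is also theirs.

**Proposition 2.6.** *Suppose $D$ can be computed in time $T(N)$ for ranked input with integer weights of absolute value at most $2\log N+2$. Then String Nesting of size $\nu$ can be solved in $O(\nu+T(8\nu))$ time.*

*Proof.* Remove repeated pairs by radix sort. Represent $(X,Y)$ by the cell of the $2^\mu\times2^\mu$ grid whose coordinates, in binary, are the reversal of $X$ and the string $Y$. Represent $(V,W)$ by the rectangle of cells whose first coordinate begins with the reversal of $V$ and whose second coordinate begins with $W$. Reversals take $O(\nu)$ total time by table lookup. The answer is positive exactly when some represented cell lies in some rectangle.

A cell lies in at most $\mu+1$ rectangles, because the cell and $|V|$ determine $(V,W)$. Give each rectangle weight $1$ and each represented cell weight $\mu+2$. Let $f\ge0$ be the total weight covering a cell. Then $\max f\ge\mu+3$ exactly when the answer is positive.

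The indicator of $[a,a')\times[b,b')$ is the function $F$ of the four triples

$$(a,b,1),\quad(a',b,-1),\quad(a,b',-1),\quad(a',b',1).$$

Hence $f$ is the function $F$ of at most $8\nu$ triples, with weights of absolute value at most $\mu+2$, and $D=\max f$. Pad with zero weights to exactly $8\nu$ triples, and rank the coordinates by radix sort. □

These instances have form (6) with $k=1$ and $\theta=1$. So a faster algorithm for the whole class of Theorem 2.4 would carry over to String Nesting. The reduction uses weights, and it gives no lower bound for ordinary unweighted samples.

## 3 Implementation

Both algorithms use only integer arithmetic, radix sort and tables built at run time, and the cost of the tables is included in the bounds. The statistic is returned as an exact fraction.

We have not implemented the algorithms, and the improvements are asymptotic. The constant in the label length is large, so we do not expect Algorithm 1 to outrun the sweep of [4] at ordinary sample sizes. The algorithm of Theorem 2.5 is much simpler, and for equal samples it handles only a few bits per point at each depth. For unrestricted real weights in (1), we do not improve on the $O(N\log N)$ bound of [4].

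## References

[1] P. J. Bickel, *A distribution free version of the Smirnov two sample test in the p-variate case*. Ann. Math. Statist. 40, 1969.

[2] J. A. Peacock, *Two-dimensional goodness-of-fit testing in astronomy*. Mon. Not. R. Astron. Soc. 202, 1983.

[3] Y. Xiao, *A fast algorithm for two-dimensional Kolmogorov–Smirnov two sample tests*. Comput. Statist. Data Anal. 105, 2017.

[4] K. Zawistowski, *Algorithm for exact evaluation of bivariate two-sample Kolmogorov-Smirnov statistics in O(n log n) time*. Preprint, 2019.

[5] D. P. Dobkin, D. Gunopulos, W. Maass, *Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning*. J. Comput. Syst. Sci. 52, 1996.

[6] P. M. Jacobs, F. Namjoo, J. M. Phillips, *Efficient and stable multi-dimensional Kolmogorov-Smirnov distance*. arXiv:2504.11299.

[7] T. M. Chan, M. Pătraşcu, *Counting inversions, offline orthogonal range counting, and related problems*. SODA 2010.

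[8] D. Kempa, T. Kociumaka, *On the hardness hierarchy for the $O(n\sqrt{\log n})$ complexity in the word RAM*. STOC 2025; arXiv:2503.21049.

[9] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, I. A. Faradzhev, *On economical construction of the transitive closure of a directed graph*. Dokl. Akad. Nauk SSSR 194, 1970.

[10] A. Frank, É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*. Combinatorica 7, 1987.

[11] M. Pătraşcu, E. D. Demaine, *Tight bounds for the partial-sums problem*. SODA 2004.

[12] W. J. Masek, M. S. Paterson, *A faster algorithm computing string edit distances*. J. Comput. Syst. Sci. 20, 1980.

[13] C. Fan, M. Kang, *A constant approximation in deterministic O(n log n) time for maximum independent set of rectangles*. arXiv:2612.44760.

[14] Y. Han, *Deterministic sorting in O(n log log n) time and linear space*. J. Algorithms 50, 2004.

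[15] M. Ben-Or, *Lower bounds for algebraic computation trees*. STOC 1983.

[16] J. I. Munro, Y. Nekrich, J. S. Vitter, *Fast construction of wavelet trees*. Theoret. Comput. Sci. 638, 2016.

[17] M. Babenko, P. Gawrychowski, T. Kociumaka, T. Starikovskaya, *Wavelet trees meet suffix trees*. SODA 2015.
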